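\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arccosh}{arccosh}

\title{Universal blow up areas for randomly switched linear systems\\ of fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear differential equation that switches between two matrices at exponential times, and we study the sign of its top Lyapunov exponent as a function of the two jump rates. We show that in dimension $16$ the blow up area can approximate any compact shape. Given a compact set $K$ of pairs of positive rates and an open set $U\supset K$, there are two matrices, with all their convex combinations Hurwitz, whose exponent is positive on $K$ and negative outside $U$. We then obtain a single pair of $20\times20$ matrices, with bounded flows but not Hurwitz, whose exponent is universal under slow switching: after rescaling the rates and the values, it approximates every continuous function on every compact set. This one system alternates infinitely many times between stability and blow up.
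\end{abstract}

\section{Introduction}

Among the piecewise deterministic Markov processes of Davis \cite{dav}, few are simpler to define than the solution $(X_t,I_t)\in\dR^d\times\{0,1\}$ of
\begin{equation}\label{eq:ode}
\dot X_t=A_{I_t}X_t .
\end{equation}
Here $A_0,A_1$ are real $d\times d$ matrices, and $(I_t)$ is a Markov process that leaves the state $i$ at a constant rate $\lambda_i$. We write
\[
\lambda=(\lambda_0,\lambda_1)=(\beta u,\beta(1-u))\in D=(0,\infty)^2,\qquad \beta>0,\quad u\in(0,1).
\]
If $\Phi_t$ is the fundamental matrix of \eqref{eq:ode}, the long time behaviour is governed by the top Lyapunov exponent
\[
\chi(\lambda)=\lim_{t\to\infty}\frac1t\log\|\Phi_t\|\quad\text{a.s.}
\]
When $\chi<0$, all the solutions go to zero almost surely. When $\chi>0$, Oseledets' theorem shows that the solution blows up almost surely for Lebesgue almost every initial point. We call $\{\lambda:\chi(\lambda)>0\}$ the \emph{blow up area}.

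This area may be nonempty even if both matrices are Hurwitz, that is, even if all their eigenvalues have negative real part. Benaïm, Le Borgne, Malrieu and Zitt \cite{blmz} proved this in the plane when a convex combination of the matrices is unstable. Lawley, Mattingly and Reed \cite{lmr} found a planar system that blows up only for intermediate values of $\beta$. By placing $k$ rescaled copies of it along a diagonal, they obtained $k$ separate ranges of blow up in dimension $2k$. Lagasquie \cite{lag} looked for such an alternation with two planar spirals. His numerical computations show only one compact blow up area in the variables $(\beta,u)$, although periodic switching gives several ranges of blow up. He suggested that exponential times are too spread out to select the good jump times, and he observed a second range after replacing them with sums of many exponential times. More recent works give expansions of $\chi$ for fast switching \cite{ms} and, for cooperative systems, for slow switching \cite{mss}.

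In these constructions, a more complicated diagram is paid for with more dimensions or more hidden states. It is natural to ask whether this is necessary. If the dimension is fixed and the switching process has two states, which blow up areas are possible? For mean square stability the answer is restrictive. The second moments solve a linear equation with constant coefficients, so the stability region is semialgebraic, and its number of components is bounded in terms of $d$.

Our main result is that almost sure stability obeys no such restriction.

\begin{thm}\label{th:shape}
Let $K\subset U\subset D$, with $K$ compact and $U$ open. There exist two real $16\times16$ matrices $A_0,A_1$ such that:
\begin{enumerate}
\item[(i)] every convex combination of $A_0$ and $A_1$ is Hurwitz;
\item[(ii)] $\chi>0$ on $K$;
\item[(iii)] $\chi<0$ on the whole of $D\setminus U$.
\end{enumerate}
\end{thm}

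For a fixed $u$, one can therefore prescribe any finite number of compact intervals of blow up in $\beta$, with any precision on their endpoints. In the plane of the two rates, the blow up area may contain as many separate rings, around as many stable islands, as we wish. The size of the matrices depends neither on the picture nor on the precision.

The idea is as follows. In Section 2 we build matrices for which a cycle, made of a time $s$ in state $0$ and a time $t$ in state $1$, essentially multiplies the solution by a prescribed exponential polynomial $P(s,t)$. The exponent is then close to a Laplace transform of $\log|P|$. Section 3 excludes blow up for very small or very large rates. In Section 4 we write the picture in one frequency of $P$, and this proves Theorem \ref{th:shape}.

In that theorem the matrices depend on the picture. In the last section we show that a single system can contain all the pictures, at smaller and smaller scales.

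\begin{thm}\label{th:single}
There exist two real $20\times20$ matrices $A_0,A_1$, with $\sup_{t\ge0}\|e^{tA_i}\|<\infty$, that have the following property. For every compact $K\subset D$, every continuous $g:K\to\dR$ and every $\eps>0$, there are $\delta\in(0,\eps)$ and $M>0$ such that
\[
|M\chi(\delta\lambda)-g(\lambda)|<\eps\qquad\text{for all }\lambda\in K.
\]
In particular, for every $u\in(0,1)$, the exponent changes sign infinitely many times as $\beta\to0$.
\end{thm}

These two matrices are not Hurwitz. Some such restriction is unavoidable, since slow switching between Hurwitz matrices is always stable \cite{lmr}.

Several ingredients come from elsewhere. The explicit exponent of a product of rank one matrices is classical, see \cite{lr,ap}. Boshernitzan \cite{bos} showed that an analytic family with finitely many parameters can be dense among the continuous functions. The statement of Theorem \ref{th:single}, and the use of a series that diverges but is square summable, are modelled on Voronin's theorem for the zeta function \cite{vor}. The independence of the phases in the Fourier series attached to a convex body, on which Section 5 relies, is an idea that we take from the work of Dolgopyat and Fayad \cite{df} on toral translations.

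\section{Study of the gain over one cycle}

Throughout, norms on $\dR^d$ are Euclidean, $\dT=\dR/2\pi\dZ$, and $C$ is a constant that may change from line to line. We denote by $\tau=(\tau_0,\tau_1)$ a pair of independent exponential variables of parameters $\lambda_0,\lambda_1$. The mean length of a cycle is $T(\lambda)=1/\lambda_0+1/\lambda_1$. Let $(s_j,t_j)$ be independent copies of $\tau$, and let $M_j=e^{t_jA_1}e^{s_jA_0}$. The theorem of Furstenberg and Kesten \cite{fk} and the law of large numbers give
\begin{equation}\label{eq:fk}
T\chi=\lim_n\frac1n\dE\log\|M_n\cdots M_1\|=\inf_n\frac1n\dE\log\|M_n\cdots M_1\|.
\end{equation}

We call \emph{datum} a tuple $(B_0,B_1,v,w,Q)$, where $B_i$ is a real normal $d_i\times d_i$ matrix whose eigenvalues have nonpositive real part, $v\in\dR^{d_0}$, $w\in\dR^{d_1}$, and $Q$ is a real $d_1\times d_0$ matrix. We set $R=vw^{\top}$. The \emph{gain} of the datum and its mean logarithm are
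\[
P(s,t)=w^\top e^{tB_1}Qe^{sB_0}v,\qquad \Gamma_P(\lambda)=\dE\log|P(\tau)|.
\]
For $\rho>0$, we define two matrices acting on $(y,z)\in\dR^{d_0}\times\dR^{d_1}$:
\begin{equation}\label{eq:A}
A_0=\begin{pmatrix}B_0&(\rho I+B_0)R\\0&-\rho I\end{pmatrix},\qquad
A_1=\begin{pmatrix}-\rho I&0\\(\rho I+B_1)Q&B_1\end{pmatrix}.
\end{equation}
In state $0$ the vector $y+Rz$ follows the flow of $B_0$, and in state $1$ the vector $z+Qy$ follows the flow of $B_1$. Hence
\begin{equation}\label{eq:split}
e^{tA_i}=S_i(t)+e^{-\rho t}N_i,
\end{equation}
where
\begin{align*}
S_0(t)(y,z)&=\big(e^{tB_0}(y+Rz),0\big),& N_0(y,z)&=(-Rz,z),\\
S_1(t)(y,z)&=\big(0,e^{tB_1}(z+Qy)\big),& N_1(y,z)&=(y,-Qy).
\end{align*}
In particular $\|e^{tA_i}\|$ is bounded for $t\ge0$, uniformly in $\rho$.

By an \emph{exponential polynomial} we mean a real-valued finite sum of terms $ce^{\mu s}$, or $ce^{\mu s+\mu't}$ in two variables, with complex constants $c,\mu,\mu'$.

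\begin{rem}\label{rem:real}
\upshape
Suppose that an exponential polynomial $P(s,t)$ uses $d_0$ exponents in $s$ and $d_1$ exponents in $t$, all with nonpositive real part. Then it is the gain of a datum of sizes $d_0,d_1$. Indeed, take $B_0$ block diagonal and $v$ such that the coordinates of $e^{sB_0}v$ are the functions $e^{as}$, $e^{as}\cos bs$, $e^{as}\sin bs$ that correspond to the exponents. Do the same for $w^\top e^{tB_1}$, and let $Q$ be the matrix of the coefficients of $P$ in these real bases. Then $|v|\le\sqrt{d_0}$. The coefficient vectors of $P(0,\cdot)$ and $P(\cdot,0)$ are $Qv$ and $Q^\top w$, and
\[
\|QR\|=|Qv|\,|w|,\qquad\|RQ\|=|v|\,|Q^\top w|.
\]
\end{rem}

We want to neglect the second term of \eqref{eq:split}. Since $P$ has zeros, this requires some care. We use the Turán--Nazarov inequality \cite{naz}. If $p$ is an exponential polynomial of one variable with at most $n$ terms, whose exponents satisfy $|\operatorname{Re}\mu|\le r$, and if $E$ is a subset of positive measure of an interval $J$, then
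\[
\sup_J|p|\le e^{r|J|}\Big(\frac{C_0|J|}{|E|}\Big)^{n-1}\sup_E|p|,
\]
where $C_0$ is an absolute constant. The imaginary parts of the exponents play no role. Set $\|p\|_j=\sup_{[j,j+1]}|p|$, and assume $p\not\equiv0$. Taking for $E$ a unit interval, and then a sublevel set of $|p|$, we get
\begin{equation}\label{eq:naz}
\|p\|_j\le C(1+|j-k|)^ne^{r|j-k|}\|p\|_k,\qquad
\int_j^{j+1}|p|^{-\gamma}\le C\|p\|_j^{-\gamma}\quad(0<\gamma\le1/n),
\end{equation}
with $C=C(n,r)$.

We say that a family of exponential polynomials $P(s,t)$ is \emph{regular} if their numbers of terms, the real parts of their exponents and the numbers $\sup_{\dR_+^2}|P|$ are bounded, and if the numbers $\sup_{[0,1]^2}|P|$ are bounded away from $0$.

\begin{lem}\label{lem:naz}
(a) If $P$ ranges over a regular family and $\lambda$ over a compact subset of $D$, the variables $\log|P(\tau)|$ are uniformly integrable.

(b) Let $p$ be an exponential polynomial of one variable with at most $n$ terms, whose exponents satisfy $|\operatorname{Re}\mu|\le\rho/2$. There is a constant $C_n$, depending only on $n$, such that for every $c\in\dR$,
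\[
\dE\log|p(\tau_i)+ce^{-\rho\tau_i}|\ge\dE\log|p(\tau_i)|-C_n\lambda_i/\rho .
\]
\end{lem}

\begin{proof}
(a) For $\gamma>0$ small enough, summing \eqref{eq:naz} against the exponential density gives $\dE|p(\tau_i)|^{-\gamma}\le C\|p\|_0^{-\gamma}$. We apply this in each variable. For all $(s,t)\in[0,1]^2$,
\[
\dE|P(\tau_0,\tau_1)|^{-\gamma}\le C\,\dE|P(s,\tau_1)|^{-\gamma}\le C^2|P(s,t)|^{-\gamma}.
\]
So $\dE|P(\tau)|^{-\gamma}$ is bounded. As $P$ is bounded too, the claim follows.

(b) We may assume $p\not\equiv0$ and, after a change of time, $\rho=1$. Let $q(t)=p(t)+ce^{-t}$. The density of $\tau_i$ is at most $\lambda_i$, so it is enough to prove that $\int_0^\infty\log^+|p/q|\le C_n$. Put $r_j=|c|e^{-j}/\|p\|_j$ for integers $j\geq0$. By \eqref{eq:naz},
\begin{equation}\label{eq:rj}
r_{j+k}\le C(1+k)^ne^{-k/2}r_j\qquad(k\ge0).
\end{equation}
If $r_j\ge2e$, then $|q|\ge|p|$ on $[j,j+1]$, and this interval does not contribute.

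Suppose that $r_j<2e$. For some $k$ depending only on $n$ we have $r_{j+k}\le1/2$, so $\|q\|_{j+k}\ge\|p\|_{j+k}/2$. Applying \eqref{eq:naz} to $p$ and to $q$, we deduce that $\|q\|_j\ge\|p\|_j/C$. With $\gamma=1/(n+1)$,
\[
\int_j^{j+1}\log^+\Big|\frac pq\Big|
\le\int_j^{j+1}\log\Big(1+\frac{r_j\|p\|_j}{|q|}\Big)
\le\frac1\gamma\int_j^{j+1}\Big(\frac{r_j\|p\|_j}{|q|}\Big)^{\gamma}\le Cr_j^\gamma .
\]
We sum these bounds, using \eqref{eq:rj} from the first index at which $r_j<2e$.
\end{proof}

\begin{prop}\label{prop:red}
Consider a family of data of fixed sizes. Assume that $v,w,Q$ and the real parts of the eigenvalues of $B_0,B_1$ are bounded, and that the gains form a regular family. Then the exponent of \eqref{eq:A} satisfies
\[
T(\lambda)\chi(\lambda)-\Gamma_P(\lambda)\longrightarrow0\qquad\text{as }\rho\to\infty,
\]
uniformly over the family and for $\lambda$ in a compact subset of $D$.
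\end{prop}

\begin{proof}
Let $\Sigma_n=S_1(t_n)S_0(s_n)\cdots S_1(t_1)S_0(s_1)$ and $P_j=P(s_j,t_j)$. Since $R=vw^\top$, we have for $n\ge3$
\[
\langle(0,w),\Sigma_n(v,0)\rangle=\prod_{j=1}^nP_j,\qquad\|\Sigma_n\|\le C\prod_{j=2}^{n-1}|P_j|.
\]

For the lower bound, we start from $\langle(0,w),M_n\cdots M_1(v,0)\rangle$ and replace the $2n$ exponentials by the corresponding $S_i$, one at a time. Conditionally on the other times, each replacement removes a term $ce^{-\rho t}$ from an exponential polynomial in the time $t$ concerned. For large $\rho$, Lemma \ref{lem:naz}(b) applies at each step, and
\[
\dE\log|\langle(0,w),M_n\cdots M_1(v,0)\rangle|\ge n\Gamma_P-nC(\lambda_0+\lambda_1)/\rho .
\]
By \eqref{eq:fk}, $T\chi\ge\Gamma_P-C(\lambda_0+\lambda_1)/\rho$.

For the upper bound, fix $\eta\in(0,1)$ and $n\geq3$. From \eqref{eq:split},
\[
\|M_n\cdots M_1-\Sigma_n\|\le C^n\sum_{j=1}^n(e^{-\rho s_j}+e^{-\rho t_j}).
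\]
With a probability that tends to $1$ uniformly, this is at most $\eta^n$. In that case
\[
\|M_n\cdots M_1\|\le C\prod_{j=2}^{n-1}(|P_j|+\eta).
\]
In every case $\|M_n\cdots M_1\|\le C^n$. So \eqref{eq:fk} gives
\[
T\chi\le\frac{n-2}n\,\dE\log(|P(\tau)|+\eta)+\frac Cn+o(1)\qquad(\rho\to\infty).
\]
By Lemma \ref{lem:naz}(a), $\Gamma_P$ is bounded, and $\dE\log(|P(\tau)|+\eta)$ tends to $\Gamma_P$ uniformly as $\eta\to0$. It remains to take $\eta$ small and $n$ large.
\end{proof}

\section{Stability for extreme jump rates}

Proposition \ref{prop:red} says nothing about rates that leave every compact set, for instance rates comparable to $\rho$. These are controlled by the values of the gain on the two axes.

\begin{prop}\label{prop:ext}
Fix a datum with $\|QR\|<1$ and $\|RQ\|<1$, and let $a>0$. There is a compact set $K_0\subset D$ such that, for all large $\rho$, the matrices \eqref{eq:A} satisfy:
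\begin{enumerate}
\item[(i)] $\chi<a$ on $D\setminus K_0$;
\item[(ii)] the eigenvalues of all their convex combinations have real part less than $a$.
\end{enumerate}
\end{prop}

\begin{proof}
The constants below do not depend on $\rho$. To treat both claims together, consider the equation $\dot X=((1-\iota)A_0+\iota A_1)X$, where $\iota(t)\in[0,1]$ is any measurable control. With $Q_\rho=(I+B_1/\rho)Q$ and $R_\rho=(I+B_0/\rho)R$, it reads
\begin{equation}\label{eq:yz}
\dot y=(1-\iota)(B_0y+\rho R_\rho z)-\iota\rho y,\qquad
\dot z=\iota(B_1z+\rho Q_\rho y)-(1-\iota)\rho z .
\end{equation}
Choose $\kappa>0$ such that $\|Q_\rho R_\rho\|+\kappa\|R_\rho\|\le1-\kappa$ for large $\rho$. The norm $V=|z|+|Q_\rho y|+\kappa|y|$ is equivalent to $|X|$, uniformly in $\rho$. Since $\langle B_i\xi,\xi\rangle\le0$ for all $\xi$, we have for almost every time
\begin{align*}
\tfrac{d}{dt}|z|&\le\iota\rho|Q_\rho y|-(1-\iota)\rho|z|,\\
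\tfrac{d}{dt}|Q_\rho y|&\le-\iota\rho|Q_\rho y|+(1-\iota)\big(C|y|+\rho\|Q_\rho R_\rho\|\,|z|\big),\\
\tfrac{d}{dt}|y|&\le-\iota\rho|y|+(1-\iota)\rho\|R_\rho\|\,|z|.
\end{align*}
Therefore
\begin{equation}\label{eq:V}
\dot V\le C(1-\iota)V-\kappa\rho\big(\iota|y|+(1-\iota)|z|\big).
\end{equation}
The same computation holds with the two states exchanged. So, for $t\le t'$,
\begin{equation}\label{eq:growth}
|X_{t'}|\le C|X_t|\exp\Big(C\min\Big\{\int_t^{t'}\iota,\int_t^{t'}(1-\iota)\Big\}\Big).
\end{equation}

The process $(I_t)$ spends a fraction $u$ of its time in state $1$. Hence there is $u_0\in(0,1/2)$ such that $\chi<a$ whenever $u\notin[u_0,1-u_0]$. With the constant control $\iota=u$, we also get (ii) for these values of $u$. Next, the bound $\|e^{tA_i}\|\le C$ and \eqref{eq:fk} give $\chi\le C/T\le C\beta$, so $\chi<a$ for small $\beta$.

We are left with $u\in[u_0,1-u_0]$ and large $\beta$. Let $|X_0|=1$. By \eqref{eq:growth}, \eqref{eq:V} and then \eqref{eq:yz},
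\[
\rho\int_0^1\big(\iota|y|+(1-\iota)|z|\big)\le C,\qquad\int_0^1|\dot X|\le C .
\]
Cut $[0,1]$ into $n$ equal intervals. Call the control \emph{good} if the integrals of $\iota$ and of $1-\iota$ on each of them are at least $n/\rho$. On one of the intervals, $X$ varies by at most $C/n$. If the control is good, the minima of $|y|$ and of $|z|$ on this interval are also at most $C/n$. Thus $|X|\le C/n$ there, and \eqref{eq:growth} gives $\|\Phi_1\|\le C/n$.

Fix $n$ so that this last bound is at most $1/4$, and let $\rho\ge2n^2/u_0$. The constant control $u$ is good, which completes the proof of (ii). For the Markov control, the time spent in state $1$ during each of the intervals has mean $u/n+O(1/\beta)$ and variance $O(1/\beta)$, whatever the initial state. So the control is good with probability $1-O(1/\beta)$. Since $\|\Phi_1\|\le C$ in all cases, there is $\beta_1$ independent of $\rho$ such that $\dE\|\Phi_1\|\le1/2$ for $\beta\ge\beta_1$ and for both initial states. The Markov property then gives $\chi\le-\log2$.
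\end{proof}

\section{A way to obtain any blow up area}

We now need a gain with a bounded number of exponents and a prescribed mean logarithm. For a measure or a function $\nu$ on $\dR_+^2$, we set
\[
\cL\nu(\lambda)=\int\lambda_0\lambda_1e^{-\lambda_0s-\lambda_1t}\,\nu(ds\,dt),
\]
so that $\cL f=\dE f(\tau)$ for a function $f$. We begin with two elementary facts.

\begin{lem}\label{lem:dense}
The functions $\cL\varphi$, with $\varphi$ continuous and compactly supported in $(0,\infty)^2$, are dense in $C_0(D)$ for the uniform norm.
\end{lem}

\begin{proof}
These functions belong to $C_0(D)$. If a finite signed measure $\mu$ on $D$ annihilates them, then $\int\lambda_0\lambda_1e^{-\lambda_0s-\lambda_1t}d\mu=0$ for all $s,t>0$. The Laplace transform is injective, so $\mu=0$. We conclude with the Hahn--Banach theorem.
\end{proof}

\begin{lem}\label{lem:indep}
Let $\Psi$ be analytic near $0$ and not a polynomial, and let $z_1,\dots,z_k$ be nonzero reals with distinct moduli. If $\sum_jb_j\Psi(cz_j)$ is constant for small $c$, then all the $b_j$ vanish.
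\end{lem}

\begin{proof}
The Taylor expansion gives $\sum_jb_jz_j^n=0$ for infinitely many $n$. If some $b_j$ were nonzero, the nonzero term with the largest $|z_j|$ would dominate the others for large $n$.
\end{proof}

The construction rests on Jensen's formula, in the form
\begin{equation}\label{eq:jensen}
\frac1{2\pi}\int_0^{2\pi}\log|2(x-\cos\phi)|\,d\phi=\arccosh\max(x,1)\qquad(x\ge0).
\end{equation}
The right-hand side is exactly zero for $x\le1$. A fast rotation therefore erases a function $x(s,t)$, except at the places where it exceeds $1$. We shall put one such place in each cell of a fine grid, and we shall adjust their weights with a single frequency. From now on, $K$ and $U$ are as in Theorem \ref{th:shape}.

\begin{prop}\label{prop:bumps}
There exist $a,b>0$ and an exponential polynomial $x(s,t)$ with the following properties.
\begin{enumerate}
\item[(i)] It uses $8$ exponents in $s$ and $5$ exponents in $t$, with nonpositive real parts. Both lists contain $0$.
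\item[(ii)] The absolute values of the coefficients of $x-1$, in the real bases of Remark \ref{rem:real}, have sum at most $1/25$. Moreover $x(s,0)\le1$ for $s\ge0$.
\item[(iii)] The function $f=\arccosh\max(x,1)$ satisfies
\[
\inf_K\,(\cL f-b-aT)>0,\qquad\sup_{D\setminus U}(\cL f-b-aT)<0 .
\]
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: a positive measure on a grid.} By Lemma \ref{lem:dense}, there is a continuous compactly supported $\varphi$ with $\cL\varphi>9$ on $K$ and $\cL\varphi<1$ outside $U$. Let $b_0=\sup|\varphi|$. For $h>0$, divide $\dR_+^2$ into the cells
\[
C_{jk}=[jh,(j+1)h)\times[kh,(k+1)h),\qquad j,k\geq0,
\]
with centres $o_{jk}$. Let $\varphi_h$ be the function equal to $\varphi(o_{jk})$ on $C_{jk}$. The positive measure $\nu=\sum h^2(\varphi(o_{jk})+b_0)\delta_{o_{jk}}$ satisfies
\[
\cL\nu=(\cL\varphi_h+b_0)\prod_{i=0,1}\frac{\lambda_ih/2}{\sinh(\lambda_ih/2)} .
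\]
We fix $h$ so small that $\cL\nu>b_0+8$ on $K$ and $\cL\nu<b_0+2$ outside $U$. Both inequalities remain true if we keep only a large finite number of atoms. We do so, and we write $\nu=\sum\nu_{jk}\delta_{o_{jk}}$, with $\nu_{jk}\geq0$ and only finitely many $\nu_{jk}$ nonzero.

We shall use the following observation:
\begin{equation}\label{eq:lip}
\text{on $[h/3,\infty)^2$, the kernels $\lambda_0\lambda_1e^{-\lambda_0s-\lambda_1t}$ are bounded and Lipschitz, uniformly in $\lambda\in D$.}
\end{equation}

\emph{Step 2: a deformation of the grid.} For $c\in(0,1/4)$, set
\[
F(s,t)=\cos(\pi s/h)-c\,e^{-s-\sqrt2\,t},\qquad G(t)=\cos(\pi t/h).
\]
In each cell, the set $\{|F|\le1/4,\ |G|\le1/4\}$ lies in the central square of side $h/3$. For small $c$, the map $(F,G)$ is injective on each central square, and its Jacobian $J=|\partial_sF\,G'|$ is bounded below there, uniformly over the cells. It has exactly one zero in $C_{jk}$, namely $p_{jk}=(s_{jk},(k+\frac12)h)$, where
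\[
s_{jk}=(j+\tfrac12)h+\Psi(cz_{jk}),\qquad z_{jk}=(-1)^{j+1}e^{-(j+\frac12)h-\sqrt2(k+\frac12)h},
\]
and $\Psi$ is the local inverse at $0$ of $r\mapsto e^r\sin(\pi r/h)$.

The function $\Psi$ is not a polynomial. Otherwise the identity $\Psi(e^r\sin(\pi r/h))=r$ would hold for all real $r$, and it fails at $r=h$. The numbers $|z_{jk}|$ are distinct because $\sqrt2$ is irrational. By Lemma \ref{lem:indep}, each nontrivial finite integer combination of the $s_{jk}$ is a nonconstant analytic function of $c$. Hence the $s_{jk}$ are linearly independent over $\mathbb Q$ for all small $c$ outside a countable set. By \eqref{eq:lip}, we can fix such a $c$ so that $\nu'=\sum\nu_{jk}\delta_{p_{jk}}$ satisfies
\begin{equation}\label{eq:nu}
\cL\nu'>b_0+7\ \text{ on }K,\qquad\cL\nu'<b_0+3\ \text{ on }D\setminus U .
\end{equation}

\emph{Step 3: choice of the frequency.} For $\theta>2\pi/h$ and $0<\eps\le1/1600$, we define
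\[
x(s,t)=1+\eps\cos\theta s-\tfrac1{100}\big(F(s,t)^2+G(t)^2\big).
\]
Its exponents are
\[
0,\ \pm\tfrac{2i\pi}h,\ -1\pm\tfrac{i\pi}h,\ -2,\ \pm i\theta\quad\text{in }s,\qquad
0,\ \pm\tfrac{2i\pi}h,\ -\sqrt2,\ -2\sqrt2\quad\text{in }t.
\]
This gives (i). The sum in (ii) is at most $\eps+((1+c)^2+1)/100\le1/25$. As $G(0)=1$, we also have $x(s,0)\le1$.

The function $f$ is at most $\sqrt{2\eps}$, and it vanishes unless $F^2+G^2\le100\eps$. So it is supported in the central squares, and its integral on each cell is at most $C\eps^{3/2}$, with $C$ independent of $\theta,j,k$. For fixed $\theta,j,k$, its support in $C_{jk}$ shrinks to $p_{jk}$ as $\eps\to0$. Taking $(F,G)/\sqrt\eps$ as coordinates and using $\arccosh(1+r)\sim\sqrt{2r}$, we find
\begin{equation}\label{eq:mass}
\eps^{-3/2}\int_{C_{jk}}f\longrightarrow
\frac1{J(p_{jk})}\int_{\dR^2}\sqrt{2\big(\cos\theta s_{jk}-|\xi|^2/100\big)_+}\,d\xi
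=m_{jk}\,(\cos\theta s_{jk})_+^{3/2},
\end{equation}
where $m_{jk}>0$ does not depend on $\theta$.

Fix $W>0$ such that $Wm_{jk}\ge\nu_{jk}$ for all $j,k$, and set $\eta=\eps^{3/2}/W$. Fix also $a_0>0$ such that $2a_0T\le1$ on $K$. The density of $\tau$ decreases in each variable, so on the central square of $C_{jk}$ it is at most $9h^{-2}\dP(\tau\in C_{jk})$. The cells outside $[0,nh)^2$ therefore contribute to $\cL f/\eta$ at most
\[
C\,\dP\big(\tau\notin[0,nh)^2\big)\le\frac{CT(\lambda)}{nh},
\]
with $C$ independent of $\lambda,\theta,\eps,n$. We fix $n$ so that this is at most $a_0T$ and so that $[0,nh)^2$ contains the support of $\nu'$.

By Kronecker's theorem, the curve $(\theta s_{jk})_{j,k<n}$, $\theta>2\pi/h$, is dense in $\dT^{n^2}$. So we can choose $\theta$ such that the $n^2$ numbers $Wm_{jk}(\cos\theta s_{jk})_+^{3/2}$ are as close as we wish to the $\nu_{jk}$. We then choose $\eps$ small. By \eqref{eq:mass} and \eqref{eq:lip}, we obtain
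\[
|\cL f/\eta-\cL\nu'|\le1+a_0T\qquad\text{on all of }D.
\]
Let $a=\eta a_0$ and $b=\eta(b_0+5)$. By \eqref{eq:nu}, the continuous function $\cL f-b-aT$ is positive on $K$ and less than $-\eta$ outside $U$.
\end{proof}

We now add the fast rotation, together with a term that makes the gain vanish at $s=0$:
\[
P_\sigma(s,t)=2\big(x(s,t)-\cos\sigma t\big)-2e^{-\sigma s}\big(x(0,t)-\cos\sigma t\big).
\]

\begin{prop}\label{prop:gain}
For $\sigma$ large enough,
\[
\inf_K\,(\Gamma_{P_\sigma}-b-aT)>0,\qquad\sup_{D\setminus U}(\Gamma_{P_\sigma}-b-aT)<0 .
\]
\end{prop}

\begin{proof}
Lemma \ref{lem:naz}(b), applied in the variable $s$, gives
\[
\Gamma_{P_\sigma}\ge\dE\log|2(x(\tau)-\cos\sigma\tau_1)|-C\lambda_0/\sigma .
\]
If $\sigma\to\infty$ while $\lambda$ converges in $D$, then $\sigma\tau_1$ modulo $2\pi$ becomes uniform and independent of $\tau$ in the limit. The functions $2(x-\cos\sigma t)$, $\sigma\ge\pi$, form a regular family, as one sees at the point $(0,\pi/\sigma)$. By Lemma \ref{lem:naz}(a) and \eqref{eq:jensen}, the last expectation tends to $\cL f$ uniformly on $K$. This proves the first inequality.

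Suppose that the second one fails for arbitrarily large $\sigma$. Then there are $\sigma_n\to\infty$ and $\lambda^n\in D\setminus U$ such that
\begin{equation}\label{eq:contra}
\Gamma_{P_{\sigma_n}}(\lambda^n)-b-aT(\lambda^n)\ge-1/n .
\end{equation}
The $P_\sigma$ are uniformly bounded, so $T(\lambda^n)$ is bounded. We may thus assume that $\lambda^n\to\lambda\in(0,\infty]^2$. We realise the waiting times as $\tau_i^n=\xi_i/\lambda_i^n$ and $\tau_i=\xi_i/\lambda_i$, where $\xi_0,\xi_1$ are independent exponential variables of parameter $1$.

Since $\partial_sx$ is bounded and
\[
P_\sigma=2(1-e^{-\sigma s})\big(x(s,t)-\cos\sigma t\big)+2e^{-\sigma s}\big(x(s,t)-x(0,t)\big),
\]
we have $|P_\sigma|\le2|x-\cos\sigma t|+C/\sigma$. For $\gamma\in(0,1/2)$, let $\ell(x,\phi)=\log(2|x-\cos\phi|+\gamma)$, and let $\bar\ell(x)$ be its mean over $\phi$. We claim that
\begin{equation}\label{eq:claim}
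\limsup_n\dE\,\ell\big(x(\tau^n),\sigma_n\tau_1^n\big)\le\dE\,\bar\ell\big(x(\tau)\big).
\end{equation}
If $\lambda_1<\infty$, this follows from convergence in law, as above.

If $\lambda_1=\infty$, we may replace $x(\tau^n)$ by $x_*=x(\tau_0,0)$, with an error that tends to $0$. The variable $x_*$ lies in $[24/25,1]$ and is independent of $\tau_1^n$. On $[0,\pi]$, the function $\phi\mapsto\ell(x_*,\phi)-\bar\ell(x_*)$ first decreases and then increases. It has mean zero, and it is negative at $0$ because $\ell(x_*,0)<0\le\bar\ell(x_*)$. So it changes sign once, from negative to positive. The angle $\arccos(\cos\sigma_n\tau_1^n)$ has a decreasing density on $[0,\pi]$, proportional to $\cosh((\pi-\phi)\lambda_1^n/\sigma_n)$. The integral of our function against this density is therefore nonpositive. This proves \eqref{eq:claim}.

Letting $\gamma\to0$, we obtain
\[
\limsup_n\Gamma_{P_{\sigma_n}}(\lambda^n)\le\dE f(\tau)=\lim_n\cL f(\lambda^n).
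\]
Together with \eqref{eq:contra}, this contradicts Proposition \ref{prop:bumps}(iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:shape}]
Fix a large $\sigma$ and let $P=e^{-b}P_\sigma$. It uses $9$ exponents in $s$ and $7$ exponents in $t$. By Remark \ref{rem:real}, it is the gain of a datum with $d_0+d_1=16$.

Since $P(0,\cdot)=0$, we have $QR=0$. The absolute values of the coefficients of
\[
P(s,0)=2e^{-b}\big(x(s,0)-1\big)-2e^{-b}e^{-\sigma s}\big(x(0,0)-1\big)
\]
have sum at most $4/25$, so $\|RQ\|\le12/25$. Proposition \ref{prop:ext} thus applies and provides a compact set $K_0$.

By Proposition \ref{prop:red}, $T(\chi-a)$ converges to $\Gamma_{P_\sigma}-b-aT$ as $\rho\to\infty$, uniformly on $K\cup K_0$. For large $\rho$, Proposition \ref{prop:gain} gives $\chi>a$ on $K$ and $\chi<a$ on $K_0\setminus U$. We also have $\chi<a$ outside $K_0$. The matrices $A_0-aI$ and $A_1-aI$ have exponent $\chi-a$, and their convex combinations are Hurwitz by Proposition \ref{prop:ext}(ii).
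\end{proof}

\section{Behaviour of a single system under slow switching}

For Theorem \ref{th:single}, the amplitudes in the gain can no longer be adapted to the target. We fix them once and for all, and we only move frequencies and phases. On $\dT^9$, let
\[
p(\phi)=\kappa\Big(\sum_{j=1}^9\cos\phi_j-\frac{17}2\Big),\qquad f=\log|p|,
\]
where $\kappa>0$ is chosen so that $f$ has mean zero. We always set $\alpha_8=\alpha_9=1$. Our parameters range over the open set
\[
\Omega=\{(\alpha,\varphi):\ 0<\alpha_1<\dots<\alpha_7<1,\ \varphi\in(\pi/2,\pi)^9\}\subset\dR^{16},
\]
and the gain is
\[
P_{\alpha,\varphi}(s,t)=\kappa\Big(\sum_{j\text{ odd}}\cos(\varphi_j+\alpha_js)+\sum_{j\text{ even}}\cos(\varphi_j+\alpha_jt)-\frac{17}2\Big).
\]
It uses $11$ exponents in $s$ and $9$ in $t$, all with zero real part. Let $A_0,A_1$ be the $20\times20$ matrices \eqref{eq:A} with $\rho=1$. They have bounded flows by \eqref{eq:split}. We write $\chi_{\alpha,\varphi}$ for their exponent and $\Gamma_{\alpha,\varphi}$ for the mean logarithm of the gain. We shall prove that Theorem \ref{th:single} holds on a dense $G_\delta$ subset of $\Omega$.

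The matrices $A_i/\delta$ are again of the form \eqref{eq:A}, with $\rho=1/\delta$ and gain $P_{\alpha,\varphi}(s/\delta,t/\delta)$. These gains form a regular family, since $|P_{\alpha,\varphi}(0,0)|\ge8\kappa$. Proposition \ref{prop:red} and a change of time give, for each compact $K\subset D$,
\begin{equation}\label{eq:err}
e_K(\delta):=\sup_{(\alpha,\varphi)\in\Omega}\ \sup_{\lambda\in K}\big|T(\delta\lambda)\chi_{\alpha,\varphi}(\delta\lambda)-\Gamma_{\alpha,\varphi}(\delta\lambda)\big|\longrightarrow0\qquad(\delta\to0).
\end{equation}

Long waiting times only see the Fourier modes of $f$ that are nearly resonant. These are high modes, and they are determined by the zero set of $p$. The set $\{p\ge0\}$ lies in $[-\pi/3,\pi/3]^9$, where the Hessian of $p$ is negative definite. It is thus a convex body with an analytic boundary of positive curvature. Its support function
\[
H(k)=\max\{k\cdot\phi:\ \phi\in[-\pi/3,\pi/3]^9,\ p(\phi)\ge0\}
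\]
is a norm on $\dR^9$. It is analytic away from $0$ and even in each coordinate. The next lemma is a variant of a formula of Herz \cite{herz}.

\begin{lem}\label{lem:fourier}
There is a positive continuous function $c$ on $\dR^9\setminus\{0\}$, homogeneous of degree $-5$ and even in each coordinate, such that the Fourier coefficients of $f$ satisfy
\[
\hat f(k)=-c(k)\cos H(k)+O(|k|^{-6}).
\]
\end{lem}

\begin{proof}
Let $\zeta$ be a smooth cutoff with small support, equal to $1$ near $0$. The function $(1-\zeta(p))f$ is smooth, so its coefficients are negligible. By the coarea formula, the coefficients of $\zeta(p)f$ are
\[
(2\pi)^{-9}\int\zeta(r)\log|r|\,Z_r(k)\,dr,\qquad Z_r(k)=\int_{\{p=r\}}e^{-ik\cdot\phi}\frac{dS}{|\nabla p|}.
\]
The hypersurfaces $\{p=r\}$ are symmetric, have dimension $8$ and have positive curvature. Let $H_r$ be their support functions, and let $e=k/|k|$. The phase has two critical points, of signatures $\pm8$, and $e^{\pm8i\pi/4}=1$. The stationary phase formula \cite[Section 7.7]{hor} gives, uniformly in $r$ and $e$,
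\[
Z_r(k)=|k|^{-4}\operatorname{Re}\Big[\big(a_0(r,e)+|k|^{-1}a_1(r,e)\big)e^{i|k|H_r(e)}\Big]+O(|k|^{-6}),
\]
where $a_0,a_1$ are smooth and $a_0>0$.

Now $\partial_rH_r(e)=-1/|\nabla p|$, evaluated at the critical point, and this is nonzero. So we can take $\xi=H_r(e)-H(e)$ as a new variable, and $\log|r|-\log|\xi|$ is smooth. We conclude with the formula
\[
\int a(\xi)\log|\xi|\,e^{i|k|\xi}\,d\xi=-\frac{\pi a(0)}{|k|}+O(|k|^{-2}),
\]
valid for smooth compactly supported $a$. The symmetries of $c$ come from those of $p$.
\end{proof}

For $m\in\dZ^7$, write $m=m'+m''$, where $m'$ keeps the coordinates of odd index and $m''$ those of even index. A vector is \emph{primitive} if the greatest common divisor of its coordinates is $1$. Let $\cZ$ contain one representative of each class $\{\pm m'\pm m''\}$ of primitive vectors, and let $n_m\in\{2,4\}$ be the size of the class. For $\alpha\in\dR^7$, set
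\[
\Lambda_\alpha m=(m,-\alpha\cdot m'',-\alpha\cdot m')\in\dR^9 .
\]
For $m\in\cZ$, the number $c_m=n_mc(\Lambda_\alpha m)$ is comparable to $|m|^{-5}$. For $\vartheta\in\dT$ and $y\in\dT^7$, let
\[
F_m(\vartheta,y)=-c_m\sum_{j\ge1}j^{-5}\cos(j\vartheta)\cos(jm'\cdot y)\cos(jm''\cdot y).
\]
Given phases $(\vartheta_m)_{m\in\cZ}$, we define
\[
F(y)=\sum_{m\in\cZ}F_m(\vartheta_m,y).
\]
The terms are orthogonal and $\sum c_m^2<\infty$. So the series converges in $L^2(\dT^7)$, uniformly in the phases. We write $y=(y_1,y_2,\bar y)$ with $\bar y\in\dT^5$, and all tori carry their Haar probability. We first show that the sections of $F$ can imitate any function that is even in each variable.

\begin{lem}\label{lem:support}
Fix $\alpha$. Let $\psi\in L^2(\dT^2)$ be real and even in each variable, and let $\eps>0$. There are phases $(\vartheta_m)$ and a nonempty open set $O\subset\dT^5$ such that
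\begin{equation}\label{eq:O}
\frac1{|O|}\int_O\|F(\cdot,\cdot,\bar y)-\psi\|^2_{L^2(\dT^2)}\,d\bar y<\eps^2 .
\end{equation}
\end{lem}

\begin{proof}
Choose a finite set $S\subset\cZ$ such that $\sum_{m\notin S}\sup|F_m|^2<\eps^2/2$. For $m\in S$ we take $\vartheta_m=0$. For $m\notin S$ we take independent random phases, with densities $1+r_m\cos\vartheta$, where $r_m\in[-1,1]$ and only finitely many $r_m$ are nonzero. Then $\dE F$ is continuous, and
\[
\dE F(y_1,y_2,0)=\sum_{m\in S}F_m(0,y_1,y_2,0)-\frac12\sum_{m\notin S}c_mr_m\cos(m_1y_1)\cos(m_2y_2).
\]

For all integers $k_1,k_2\ge0$, the sum of the $c_m$ over the $m\in\cZ$ with $(|m_1|,|m_2|)=(k_1,k_2)$ is infinite. Indeed, $(k_1,k_2,\bar m)$ is primitive whenever $\bar m\in\dZ^5$ is primitive. The sum of $|\bar m|^{-5}$ over primitive vectors diverges, because multiplying it by $\sum_jj^{-5}$ gives the divergent sum over $\dZ^5\setminus\{0\}$.

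By choosing the $r_m$, we can therefore make the last term above equal to any finite real combination of the functions $\cos(k_1y_1)\cos(k_2y_2)$. These combinations are dense among the functions that are even in each variable. So we can arrange that $\|\dE F(\cdot,\cdot,\bar y)-\psi\|<\eps/2$ for $\bar y=0$, and then for all $\bar y$ in a neighbourhood $O$ of $0$.

At each point $y$, every partial sum of $F$ has variance less than $\eps^2/2$. Passing to the limit in $L^2$, we see that the left-hand side of \eqref{eq:O} has expectation at most $3\eps^2/4$. Some realisation of the phases thus satisfies \eqref{eq:O}.
\end{proof}

Next we show that each such $F$ appears near rational frequencies. Let $N_1<\dots<N_7$ be primes and let $q\in\dZ^7$ with $0<q_j<N_j$. We set
\[
\Lambda m=(N_1m_1,\dots,N_7m_7,-q\cdot m'',-q\cdot m')\in\dZ^9,\qquad
\bar f(y)=\sum_{m\in\dZ^7}\hat f(\Lambda m)e^{im\cdot y}.
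\]

\begin{lem}\label{lem:phases}
For almost every $\alpha\in(0,1)^7$, the following holds. For every choice of phases $(\vartheta_m)$, there is a sequence of pairs $(N,q)$ as above along which
\[
N_1\to\infty,\qquad q_j/N_j\to\alpha_j,\qquad N_1^5\,\bar f\to F\ \text{ in }L^2(\dT^7).
\]
\end{lem}

\begin{proof}
\emph{Step 1.} Let $(b_m)_{m\in\cZ}$ be a nonzero, finitely supported family of integers. We show that the analytic function $Y(\alpha)=\sum b_mH(\Lambda_\alpha m)$ is not affine on $\dR^7$. If it were affine, it would be constant, because it is even. Dividing $Y(r\alpha)$ by $r$ and letting $r\to\infty$, we would get
\begin{equation}\label{eq:H2}
\sum_mb_mH_2(\alpha\cdot m'',\alpha\cdot m')=0\qquad\text{for all }\alpha\in\dR^7,
\end{equation}
where $H_2$ is the restriction of $H$ to the last two coordinates.

Let $E_m$ be the span of $m'$ and $m''$. The term of index $m$ is smooth outside $E_m^\perp$. Among the spaces $E_m$ with $b_m\ne0$, choose one of least dimension and call it $E$. Some point of $E^\perp$ lies in none of the spaces $E_m^\perp$ with $b_m\ne0$ and $E_m\ne E$. By \eqref{eq:H2}, the partial sum over $\{m:E_m=E\}$ is smooth near this point. This partial sum is invariant under translation by $E^\perp$, so it is differentiable at $0$. Being even and positively homogeneous of degree one, it vanishes identically.

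If $\dim E=1$, the partial sum has only one term, and we have a contradiction. If $\dim E=2$, there are primitive vectors $e',e''$ such that each $m$ with $E_m=E$ can be written $m=\pm a_m'e'\pm a_m''e''$, with coprime positive integers $a'_m,a''_m$. The ratios $a_m''/a_m'$ are distinct, and
\[
\sum_{E_m=E}b_ma'_mH_2(r\,a''_m/a'_m,1)=0\qquad\text{for all }r\in\dR.
\]
The analytic function $H_2(\cdot,1)$ grows like a positive multiple of $|r|$ in both directions, so it is not a polynomial. This contradicts Lemma \ref{lem:indep}.

\emph{Step 2.} Each gradient $\nabla Y$ is thus a nonconstant analytic map, and there are countably many of them. For almost every $\alpha$, none of the vectors $\nabla Y(\alpha)$ belongs to $2\pi\dZ^7$. Fix such an $\alpha$, a finite set $S\subset\cZ$ and $\gamma>0$. By Kronecker's theorem, the points
\[
\big(z\cdot\nabla_\alpha H(\Lambda_\alpha m)\big)_{m\in S},\qquad z\in\dZ^7,
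\]
are dense in $\dT^S$. A finite set of vectors $z$ already gives a $\gamma$-dense subset.

Take for $N_1,\dots,N_7$ seven consecutive large primes, so that $N_j/N_1\to1$ by the prime number theorem. Let $q_j=\lfloor\alpha_jN_j\rfloor+z_j$. For fixed $z$ we have $\Lambda/N_1\to\Lambda_\alpha$. Since $\nabla H$ is homogeneous of degree zero and continuous away from $0$, passing from $0$ to $z$ changes $H(\Lambda m)$ by $z\cdot\nabla_\alpha H(\Lambda_\alpha m)+o(1)$. So, for large $N_1$, one of our finitely many $z$ brings every $H(\Lambda m)$, $m\in S$, within $2\gamma$ of $\vartheta_m$ modulo $2\pi$.

We let $S$ increase to $\cZ$ and $\gamma$ decrease to $0$, with $N_1$ large enough at each stage. We obtain a sequence along which $\Lambda/N_1\to\Lambda_\alpha$ and $H(\Lambda m)\to\vartheta_m$ modulo $2\pi$ for every $m\in\cZ$. Recall that $\hat f(0)=0$, and that $H$ and $c$ are homogeneous and even in each coordinate. By Lemma \ref{lem:fourier}, each Fourier coefficient of $N_1^5\bar f$ converges to the corresponding coefficient of $F$. As $|\Lambda m|\ge N_1|m|$, these coefficients are bounded by $C|m|^{-5}$, which is square summable on $\dZ^7\setminus\{0\}$. The convergence therefore holds in $L^2$.
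\end{proof}

\begin{proof}[Proof of Theorem \ref{th:single}]
Let $n\ge1$, let $K=[1/n,n]^2$, and let $g$ be a polynomial with rational coefficients. Denote by $\Omega_{n,g}$ the set of $(\alpha,\varphi)\in\Omega$ for which there exist $\delta\in(0,1/n)$ and $M>0$ such that
\begin{equation}\label{eq:open}
\sup_{\lambda\in K}|M\Gamma_{\alpha,\varphi}(\delta\lambda)-g(\lambda)|+Me_K(\delta)<\frac1n .
\end{equation}
By Lemma \ref{lem:naz}(a), $\Gamma_{\alpha,\varphi}(\lambda)$ is continuous in $(\alpha,\varphi,\lambda)$, so $\Omega_{n,g}$ is open. To prove that it is dense, we approach a point $(\alpha,\varphi^*)\in\Omega$ with $\alpha$ as in Lemma \ref{lem:phases}.

\emph{Choice of a periodic target.} By Lemma \ref{lem:dense}, there is a continuous compactly supported $\psi_0$ with $|\cL\psi_0-g|<1/(3n)$ on $K$. For a small $\omega>0$, define $\psi$ on $\dT^2$ by $\psi(y_1,y_2)=\psi_0(|y_1|/\omega,|y_2|/\omega)$ for $|y_i|\le\pi$. We have $\psi(\omega\tau)=\psi_0(\tau)$ when $\tau\in[0,\pi/\omega]^2$. So we can fix $\omega$ such that $|\dE\psi(\omega\tau)-g|<1/(3n)$ on $K$.

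The law of $\omega\tau$ on $\dT^2$ has a bounded density, uniformly for $\lambda\in K$. Hence there is $\eps>0$ such that
\begin{equation}\label{eq:L2}
\|\tilde\psi-\psi\|_{L^2(\dT^2)}<\eps\quad\Longrightarrow\quad|\dE\tilde\psi(\omega\tau)-g|<\frac2{3n}\ \text{ on }K.
\end{equation}

\emph{Choice of a resonance.} Take the phases and the set $O$ of Lemma \ref{lem:support}, and then the sequence of Lemma \ref{lem:phases}. Fix a pair $(N,q)$ so far in this sequence that \eqref{eq:O} holds with $M\bar f$ in place of $F$, where $M=N_1^5$. Put $\alpha^0_j=q_j/N_j$ for $j\le7$, and $\alpha^0_8=\alpha^0_9=1$. Since the $N_j$ are distinct primes and $0<q_j<N_j$,
\begin{equation}\label{eq:res}
\Big\{k\in\dZ^9:\ \sum_{j\text{ odd}}k_j\alpha_j^0=\sum_{j\text{ even}}k_j\alpha_j^0=0\Big\}=\Lambda\dZ^7 .
\end{equation}
Let $\mathcal G$ be the kernel of the surjective homomorphism $\Lambda^\top:\dT^9\to\dT^7$. The mean of $f$ on $\phi+\mathcal G$ is a function of $\Lambda^\top\phi$, and its Fourier series is that of $\bar f$. We use this version of $\bar f$, which is defined at every point with values in $[-\infty,\infty)$.

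Choose $\bar y\in O$ such that $\|M\bar f(\cdot,\cdot,\bar y)-\psi\|<\eps$. By moving each $\varphi_j^*$, $j\le7$, by at most $2\pi/N_j$, we get a point $\varphi$ with $\Lambda^\top\varphi=(0,0,\bar y)$.

\emph{Detuning.} Define $\alpha^\delta$ by $\alpha_j^\delta=\alpha^0_j+\delta\omega/N_j$ for $j=1,2$, and $\alpha_j^\delta=\alpha_j^0$ for the other $j$. Then
\[
\Gamma_{\alpha^\delta,\varphi}(\delta\lambda)=\dE f(\phi^\delta),
\]
where $\phi_j^\delta=\varphi_j+\alpha_j^\delta\tau_0/\delta$ for odd $j$ and $\phi_j^\delta=\varphi_j+\alpha_j^\delta\tau_1/\delta$ for even $j$. We have $\dE e^{ir\tau_l}=\lambda_l/(\lambda_l-ir)$ for $l=0,1$. So, by \eqref{eq:res}, $\dE e^{ik\cdot\phi^\delta}$ does not depend on $\delta$ when $k\in\Lambda\dZ^7$, and it tends to $0$ with $\delta$ for all other $k$, uniformly on $K$. Thus $\phi^\delta$ converges in law to
\[
\varphi+(\omega\tau_0/N_1,\ \omega\tau_1/N_2,\ 0,\dots,0)+\xi,
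\]
where $\xi$ is uniform on $\mathcal G$ and independent of $\tau$. By Lemma \ref{lem:naz}(a),
\[
\Gamma_{\alpha^\delta,\varphi}(\delta\lambda)\longrightarrow\dE\bar f(\omega\tau_0,\omega\tau_1,\bar y)\qquad\text{uniformly on }K.
\]
The number $M$ is now fixed. By \eqref{eq:L2} and \eqref{eq:err}, the point $(\alpha^\delta,\varphi)$ satisfies \eqref{eq:open} for small $\delta$. It is as close as we wish to $(\alpha,\varphi^*)$ when $N_1$ is large and $\delta$ is small. So $\Omega_{n,g}$ is dense.

\emph{Conclusion.} By Baire's theorem, the intersection of all the $\Omega_{n,g}$ is dense in $\Omega$. Take $(\alpha,\varphi)$ in this intersection. Since $T(\delta\lambda)=T(\lambda)/\delta$, for every $n$ and $g$ there are $\delta\in(0,1/n)$ and $M'>0$ such that
\[
|M'T(\lambda)\chi_{\alpha,\varphi}(\delta\lambda)-g(\lambda)|<1/n\qquad\text{on }[1/n,n]^2 .
\]
On a compact subset of $D$, the function $T$ is bounded above and away from $0$, and the functions $g/T$ are dense among the continuous functions. This proves the approximation property.

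For the last assertion, take two distinct points on the half-line that corresponds to $u$, and a target equal to $1$ at one of them and to $-1$ at the other. We find that $\chi$ takes both signs on this half-line, arbitrarily close to the origin.
\end{proof}

\begin{rem}
\upshape
Once $g$ and $\eps$ are given, one can replace the matrices of Theorem \ref{th:single} by $(A_i-aI)/\delta$, with $a>0$ small. This shows that the positive multiples of the exponents of pairs of Hurwitz $20\times20$ matrices are dense among the continuous functions, on every compact subset of $D$.
\end{rem}

\begin{rem}
\upshape
Our results concern the sign of $\chi$ and its profile up to a positive factor. They give no lower bound on its size, and the proof of Theorem \ref{th:shape} uses widely separated time scales. We do not claim that the dimensions $16$ and $20$ are minimal, and the construction does not apply in the plane.
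\end{rem}

\end{document}
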